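\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Win}{Win}
\newcommand{\Bnd}{\mathsf{Bnd}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Rate}{\mathsf{Rate}}

\begin{document}

\title{\LARGE \bf Robustly Complete Symbolic Abstractions for Asymptotic Specifications via Dynamic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that finitely many levels of a zoom quantizer suffice to treat convergence, boundedness and decay rates on an unbounded state set. We consider discrete-time semialgebraic control systems whose state consists of a bounded part and an error that grows at most by a constant factor per step. No stability, continuity or homogeneity is assumed. Perturbations of the error are measured relative to its norm. For any positive Boolean combination of the above properties with $\omega$-regular ones, and any margin $\varepsilon$, a finite game of size polynomial in $1/\varepsilon$ is constructed. Its solution either yields a controller for perturbations of size $\delta$, or proves that none exists for size $\delta+\varepsilon$. The optimal decay rate under an $\omega$-regular constraint is computed up to the same margin. Finally, an example shows that the problem becomes undecidable if the relative size of the perturbation tends to zero, however slowly, at the origin or at infinity.
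\end{abstract}

\section{Introduction}

Symbolic abstractions reduce controller synthesis for temporal logic specifications to games on finite graphs \cite{Tabuada}. An abstraction is sound if its controllers can be transferred to the system, and complete if it finds a controller whenever one exists. Approximate forms of both properties hold for incrementally stable systems \cite{Pola}. Without stability, Liu \cite{Liu} obtained abstractions that are sound for one perturbation bound and complete for any larger one; see also \cite{LiLiu}. These abstractions are finite only on compact sets, and their precision is fixed. They can express that a neighborhood of a target is reached, but not that the state converges to the target, nor how fast.

In quantized control, the same limitation is removed by the zoom quantizer, whose scale follows the size of the state \cite{Brockett,Liberzon}. Ren and Dimarogonas \cite{Ren} brought this quantizer into the construction of abstractions. Their bisimulation theorem assumes incremental stability and keeps a fixed precision, so it gives no asymptotic guarantee. Finite weighted models have been used to certify stabilizing controllers for homogeneous and polyhedral switched systems \cite{Tarraf,Prabhakar}, and to approximate growth rates of uncontrolled systems \cite{Osipenko} and of games with positive matrices \cite{Akian}. To the best of our knowledge, no completeness theorem covers temporal logic together with convergence on an unbounded state set. Some margin is unavoidable, since global convergence is undecidable even for saturated linear systems \cite{Blondel}. Moreover, the zoom level is an unbounded counter. Games on such graphs can be solved for several acceptance conditions \cite{Bouquet}, but one-counter parity games are already PSPACE-complete \cite{Serre,J}. Applied to an abstraction, the known algorithms take time exponential in its number of cells.

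This paper shows that the margin itself allows the counter to be truncated. We work with semialgebraic systems whose error has linear growth and is subject to relative perturbations (Definition \ref{def-sys}). The contributions are three-fold. First, we saturate the zoom level after polynomially many levels, and prove that the resulting finite game is sound and robustly complete (Theorem \ref{thm-main}). The key step is a strategy transfer that works for both players. It replays cycles to account for the missing levels, and spends the margin to cancel the remainder. Second, for a fixed system and specification, robust synthesis and the computation of optimal decay rates take time polynomial in the inverse margin (Theorem \ref{thm-alg}). Third, for perturbations of smaller order than the error, no algorithm exists even for a switched linear system in $\mathbb{R}^3$ (Theorem \ref{thm-undec}).

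\section{Control Systems and Asymptotic Specifications}

\subsection{Notations}

$\|\cdot\|$ denotes the infinity norm, and $\mathbf{B}(p,\rho)$ is the closed ball with center $p$ and radius $\rho$. For $\eta>0$, $[p]_\eta$ is obtained by rounding each entry of $p$ down to a multiple of $\eta$. We write $\bar{\mathbb{Z}}:=\mathbb{Z}\cup\{-\infty\}$, and $|S|$ for the cardinality of a set $S$. A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. A map is semialgebraic if its graph is.

\subsection{Nonlinear Control Systems}

\begin{definition}\label{def-sys}
A \emph{control system} $\Sigma$ consists of: (i) a state set $X=[-L-1,L+1]^m\times\mathbb{R}^n$ with elements $x=(z,e)$, where $m\geq0$ and $n,L\geq1$ are integers; (ii) nonempty semialgebraic sets $U$ of inputs and $W$ of disturbances; (iii) a semialgebraic output map $H$ from $X\times U$ to a finite set $Y$; (iv) semialgebraic maps $f,g$ from $X\times U\times W$ to $\mathbb{R}^m$ and $\mathbb{R}^n$ with
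\begin{equation}\label{eq-growth}
\|f(x,u,w)\|\leq L,\qquad \|g(x,u,w)\|\leq L\|e\|.
\end{equation}
For $\delta\in[0,1]$, the state $(z^+,e^+)$ is a \emph{successor} of $(x,u)$ in the perturbed system $\Sigma_\delta$ if, for some $w\in W$,
\begin{equation}\label{eq-sys}
\|z^+-f(x,u,w)\|\leq\delta,\quad \|e^+-g(x,u,w)\|\leq\delta\|e\|.
\end{equation}
\end{definition}

The component $e$ is the error to be regulated, and $z$ may describe a reference, a phase or a mode. The class contains switched, conewise and saturated linear systems. An input that acts additively on $e$ is included by writing it as $\|e\|u$ with $u$ bounded.

\begin{definition}\label{def-spec}
A \emph{specification} $\Phi$ is built by finitely many conjunctions and disjunctions from $\omega$-regular properties of the output sequence $H(x_0,u_0)H(x_1,u_1)\cdots$ and from
\begin{itemize}
\item $\Bnd$: $\sup_t\|e_t\|<\infty$;
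\item $\Conv$: $\lim_{t\to\infty}e_t=0$;
\item $\Rate_\gamma$, for $\gamma>0$: $\limsup_{t\to\infty}t^{-1}\ln\|e_t\|\leq-\gamma$.
\end{itemize}
\end{definition}

We fix a deterministic automaton over $Y$, with state set $Q$, such that every $\omega$-regular property in $\Phi$ is determined by the set of states visited infinitely often. A product of Muller automata has this property.

A \emph{controller} maps finite histories to inputs. Let $\Win_\delta(\Phi)$ be the set of states from which some controller makes all trajectories of $\Sigma_\delta$ satisfy $\Phi$. The specification is \emph{realizable} for $\Sigma_\delta$ if $\Win_\delta(\Phi)=X$. A semialgebraic initial set is handled by marking it with an output bit, and accepting all trajectories that start elsewhere.

\section{Symbolic Games}\label{sec-games}

A \emph{symbolic game} is played on a finite directed graph without dead ends. Each vertex belongs to the controller or to the environment, and its owner chooses the next edge. The controller wins if the infinite play satisfies a given condition. We use three known facts.
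\begin{itemize}
\item If the condition is Borel, then from each vertex one player has a winning strategy \cite{Martin}.
\item If it is given by a fixed deterministic parity automaton reading edge labels, then the winner and a finite-memory winning strategy are computable in polynomial time \cite{Graedel}.
\item Suppose that the edges also carry integer weights, and that the controller maximizes the lower limit of the average weight subject to such a condition. Then the values are computable in time polynomial in the size of the graph and the largest weight \cite{CHJ}.
\end{itemize}

\section{Dynamic Approximation}

From now on, $\delta\geq0$ and $\varepsilon>0$ are rational, with $\delta+\varepsilon\leq1$. Constants in $O(\cdot)$ depend only on $\Sigma$.

\subsection{Zoom Quantizer}

Let $\eta:=1/\lceil16(L+1)/\varepsilon\rceil$ and $\Omega:=1+\eta$. The quantization parameter at \emph{level} $k\in\bar{\mathbb{Z}}$ is $\mu_k:=\Omega^k$, with $\mu_{-\infty}=0$. The half-open grid cubes of side $\eta$ partition the shell $\{(z,\theta)\in X:1\leq\|\theta\|<\Omega\}$ into nonempty cells $C_s$, $s\in S$. Since the shell has thickness $\eta$, we have $|S|=O(\eta^{1-m-n})$. The regions
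\[
C_{s,k}:=\{(z,\mu_k\theta):(z,\theta)\in C_s\},\quad s\in S,\ k\in\bar{\mathbb{Z}},
\]
cover $X$, and each state has a unique level.

Let $a$ be the least integer with $\mu_{1-a}\leq\eta$, so that $a=O(\eta^{-1}\ln\eta^{-1})$. A change of level is called a \emph{jump}. Two jumps $j,j'\in\bar{\mathbb{Z}}$ are \emph{close}, written $j\sim j'$, if $|j-j'|\leq1$ or if both are at most $-a$.

\subsection{Approximation of State and Input Sets}

For a state $x$ of level $k$ and an input $u$, the rescaled and rounded nominal successors form the finite set
\[
R(x,u):=\{[(f(x,u,w),g(x,u,w)/\mu_k)]_\eta:w\in W\},
\]
where $0/0:=0$. The \emph{menu} of a state and the \emph{table} of a region are
\begin{align*}
E(x)&:=\{(H(x,u),R(x,u)):u\in U\},\\
\mathcal{T}(s,k)&:=\{E(x):x\in C_{s,k}\}.
\end{align*}
Let $\Succ(R)$ be the set of pairs $(s',j)\in S\times\bar{\mathbb{Z}}$ such that $C_{s',\max\{j,-a\}}$ meets $\mathbf{B}(p,\delta+\varepsilon/2)$ for some $p\in R$. The next lemma says that the margin pays for replacing a jump by a close one.

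\begin{lemma}\label{lem-slack}
Let $x\in C_{s,k}$, $u\in U$, $R=R(x,u)$ and $j\sim j'$. If $k$ is finite, then the following hold.
\begin{itemize}
\item[(i)] If $C_{s',k+j'}$ contains a successor of $(x,u)$ in $\Sigma_\delta$, then $(s',j)\in\Succ(R)$.
\item[(ii)] If $(s',j)\in\Succ(R)$, then $j\leq a$, and every point of $C_{s',k+j'}$ is a successor of $(x,u)$ in $\Sigma_{\delta+\varepsilon}$.
\end{itemize}
If $k=-\infty$, then (ii) holds, and (i) holds with $j=j'=-\infty$.
\end{lemma}

\begin{proof}
Suppose that $C_{s',i}$ meets $\mathbf{B}(p,1)$ for some $p\in R$. By \eqref{eq-growth}, $\mu_i\leq2L+2<1/\eta$, so $i\leq a$. Let $i'\sim i$ and $(z,\theta),(z',\theta')\in C_{s'}$. If $|i-i'|\leq1$, then
\[
\|\mu_i\theta-\mu_{i'}\theta'\|\leq\mu_i\eta+2|\mu_i-\mu_{i'}|\leq3\eta\mu_i.
\]
If $i,i'\leq-a$, this norm is at most $2\mu_{1-a}\leq2\eta$. Hence every point of $C_{s',i}$ is within $\rho:=6(L+1)\eta$ of every point of $C_{s',i'}$. Note that $\rho+2\eta\leq\varepsilon/2$, and that $j\sim j'$ implies $\max\{j,-a\}\sim j'$.

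Let $k$ be finite, and divide all error components by $\mu_k$. We have $1\leq\|e\|/\mu_k<1+\eta$. Thus a successor in $\Sigma_\delta$ lies within $\delta+2\eta$ of some $p\in R$, which gives (i). Conversely, any point within $\delta+\varepsilon-\eta$ of some $p\in R$ is a successor in $\Sigma_{\delta+\varepsilon}$, which gives (ii). For $k=-\infty$, the error stays zero and the same estimates apply.
\end{proof}

\begin{lemma}\label{lem-tame}
There is a positive integer $K_0=O(\eta^{-1}\ln\eta^{-1})$ such that, for each $s$, the table $\mathcal{T}(s,k)$ is constant on the integers $k\geq K_0$ and on the integers $k\leq-K_0$. For fixed $\Sigma$, the number $K_0$ and all tables are computable in time polynomial in $1/\eta$.
\end{lemma}

\begin{proof}
Regard $\mu>0$ as a real variable and put $x=(z,\mu\theta)$. For each $s\in S$, $y\in Y$ and grid point $p$ allowed by \eqref{eq-growth}, consider the set of $(\mu,z,\theta,u,w)$ such that $(z,\theta)\in C_s$, $u\in U$, $w\in W$, $H(x,u)=y$ and $[(f,g/\mu)]_\eta=p$. It is defined by substituting $\eta$, $p$ and the corner of a grid cube into one of finitely many formulas that depend only on $\Sigma$. Altogether, polynomially many polynomials occur. They have bounded degree, and coefficients of bit length $O(\ln\eta^{-1})$.

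Compute a cylindrical algebraic decomposition adapted to these sets, with the variables in the stated order. For a fixed number of variables, this takes polynomial time, and the projection polynomials again have bounded degree and bit length $O(\ln\eta^{-1})$ \cite[Ch.~11]{BPR}. Since the decomposition is cylindrical, $(H,R)$ is constant on each cell in the variables $(\mu,z,\theta,u)$. Hence the menu is constant on each cell in $(\mu,z,\theta)$, and the tables are constant on each cell of the $\mu$-axis. They can be read off the decomposition.

By Cauchy's root bound, the positive endpoints of the cells of the $\mu$-axis lie in $[\eta^c,\eta^{-c}]$ for a constant $c$. This gives $K_0$. The tables at level $-\infty$ are computed in the same way with $e=0$.
\end{proof}

\section{Symbolic Abstraction}

Define the integers
\begin{gather*}
N:=|S||Q|^2,\quad \ell:=(N+2)a,\quad \Lambda:=(a+1)\ell,\\
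K_1:=K_0+\Lambda,\qquad K:=K_1+\Lambda+2.
\end{gather*}
Let $\sat(k)$ be the point of $[-K,K]$ nearest to $k\in\mathbb{Z}$, and let $\sat(-\infty):=-\infty$. The abstraction $G$ is the symbolic game whose states are the pairs $(s,\sat(k))$. A round from the state $(s,k)$ is played as follows:
\begin{itemize}
\item the environment chooses a menu $E\in\mathcal{T}(s,k)$;
\item the controller chooses $(y,R)\in E$, and the output is $y$;
\item the environment chooses $(s',j)\in\Succ(R)$, and the next state is $(s',\sat(k+j))$.
\end{itemize}
The round is an \emph{overflow} if $k+j>K$. Its \emph{weight} is
\[
v:=\min\{a,\max\{0,-K-k-j\}\}.
\]
Choices with the same next state, overflow flag and weight form a single edge, so the graph is finite. The number of states is
\begin{equation}\label{eq-size}
|S|(2K+2)=O\big(|Q|^2\varepsilon^{-2(m+n)}\ln^2(2/\varepsilon)\big).
\end{equation}

Call a play \emph{deep} if its level is eventually always below $-K_1$. The winning condition $\hat\Phi$ is obtained from $\Phi$ by replacing the asymptotic properties with the following ones:
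\begin{itemize}
\item $\widehat{\Bnd}$: there are finitely many overflows;
\item $\widehat{\Conv}$: the play is deep and $\sum_t v_t=\infty$;
\item $\widehat{\Rate}_\gamma$: the play reaches level $-\infty$, or it is deep and $\liminf_{t\to\infty}t^{-1}\sum_{i<t}v_i\geq\gamma/\ln\Omega$.
\end{itemize}

\begin{theorem}\label{thm-main}
Consider a system and a specification as in Definitions \ref{def-sys} and \ref{def-spec}, and let $s\in S$, $r\in\bar{\mathbb{Z}}$. If the controller wins $G$ from $(s,\sat(r))$, then $C_{s,r}\subseteq\Win_\delta(\Phi)$. Otherwise, $C_{s,r}\not\subseteq\Win_{\delta+\varepsilon}(\Phi)$.
\end{theorem}

\begin{proof}
Since $\hat\Phi$ is Borel, one player, called the winner, has a winning strategy $\sigma$. We transfer $\sigma$ to $\Sigma_\delta$ if the winner is the controller, and to $\Sigma_{\delta+\varepsilon}$ otherwise. The winner maintains a finite play of $G$ consistent with $\sigma$, called the \emph{shadow}. At the start of each round, the shadow ends in a state $(s,k)$ and the system is in a region $C_{s,r}$ with the same $s$. The \emph{offset} is $o:=r-k$. Level $-\infty$ will be entered by both at the same time, and there we put $o:=0$.

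On each of the two sides $k>0$ and $k<0$, the \emph{gate} is the set of levels with $h-\Lambda\leq|k|\leq h$. Here $h:=K_1$, except that $h:=K-1$ on the negative side if the winner is the environment. Finite levels with $|k|>h$ are \emph{beyond} the gate. Moving \emph{inward} means moving towards the other side. We will maintain the invariant
\begin{equation}\label{eq-inv}
o\neq0\ \Longrightarrow\ ok>0\ \text{ and }\ |k|\geq h-\Lambda.
\end{equation}
It holds initially. By Lemma \ref{lem-tame}, it implies $\mathcal{T}(s,k)=\mathcal{T}(s,r)$.

\emph{Step 1: One round.} Suppose that the winner is the controller. It observes $x\in C_{s,r}$ and enters $E(x)$ as the move of the environment in the shadow. It applies an input $u$ for which $(H(x,u),R(x,u))$ is the answer of $\sigma$. The next state lies in some $C_{s',r+j'}$. By Lemma \ref{lem-slack}(i), the shadow may be extended by $(s',j)$ for any $j\sim j'$.

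Suppose that the winner is the environment. Inductively, it may still place the system at any point of $C_{s,r}$. It takes a point whose menu is the one chosen by $\sigma$, and enters the answer of the controller in the shadow. Let $j$ be the largest jump that produces the edge then chosen by $\sigma$, and let $s'$ be the new cell. By Lemma \ref{lem-slack}(ii), it may place the next state anywhere in $C_{s',r+j'}$, for any $j'\sim j$.

In both cases, one of $j,j'$ is given and the winner chooses the other. It uses the first applicable rule.
\begin{itemize}
\item[(a)] If $o=0$ or the given jump is $-\infty$, take $j=j'$.
\item[(b)] Suppose that $o>0$ and the given jump is below $-a$. The controller takes $j=\min\{j'+o,-a\}$. The environment takes $j'=j-o$ if $k+j\leq K_1$, and $j'=j$ otherwise.
\item[(c)] If $k$ is in the gate, take $j'-j=-\operatorname{sign}(o)$.
\item[(d)] Otherwise, take $j=j'$.
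\end{itemize}
Each rule gives $j\sim j'$. Before saturation, the new offset $o+j'-j$ lies between $0$ and $o$. Saturation then adds the discarded excess to it, and leaves the shadow beyond the gate. Inspection of the rules gives the following property.

\begin{itemize}
\item[(P)] Suppose that a round ends with nonzero offset and not beyond the gate. Then it moves the shadow inward by at most $a$ and does not increase $|o|$. If it starts in the gate, it decreases $|o|$.
\end{itemize}

\emph{Step 2: Rewinding.} The levels $h-\ell\leq|k|\leq h$ of each gate form its \emph{rewinding zone}. If the winner is the environment, there is also a \emph{lifting zone} $K_1+1\leq k\leq K_1+1+\ell$. A \emph{stay} is a maximal time interval during which the shadow ends in one given zone.

The \emph{signature} of a shadow position in a stay is $(s,q,V)$. Here $q\in Q$ is the automaton state, and $V$ is the set of automaton states visited in the stay up to and including that position. The sets $V$ increase along the shadow, so the current stay contains at most $N$ different signatures at any time.

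To \emph{rewind} is to truncate the shadow at an earlier position of the current stay that has the current signature. The system does not move, so the offset compensates for the change of $k$. After each round, the winner rewinds in the following two cases, using the earliest eligible position.
\begin{itemize}
\item In a rewinding zone, it rewinds if it can thereby increase $|k|$ by some $b$ with $1\leq b\leq|o|$. This decreases $|o|$ by $b$.
\item In the $i$-th stay in the lifting zone, it rewinds if $o<i$ and it can thereby decrease $k$. This increases $o$.
\end{itemize}
During a stay in a rewinding zone, $|o|$ does not increase. During a stay in the lifting zone, $o$ does not decrease. Hence each stay contains finitely many rewinds.

\emph{Step 3: The invariant.} The magnitude of the offset increases only beyond a gate, and then the offset has the sign of that side. Consider a time at which $o\neq0$ and the shadow is not beyond the gate. Let $t_0$ be the last time at which it was. Property (P) applies to all rounds since $t_0$. The first of them starts a stay in the rewinding zone at a level with $|k|\geq h+1-a$. If this stay has not ended, then \eqref{eq-inv} holds.

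Otherwise, the shadow left the zone inward, from a level with $|k|\leq h-\ell-1+a$. Along the part of the shadow that remains from this stay, $|k|$ drops by more than $\ell-2a=Na$, and by at most $a$ per round. So this part contains $N+1$ positions with strictly decreasing $|k|$. Two of them have the same signature, and their levels differ by some $b$ with $1\leq b\leq\ell$. The later one did not cause a rewind. Therefore $|o|<b\leq\ell$ at that time.

From then on, each round that starts in the gate decreases $|o|$, and rewinds only move the shadow outward. Fewer than $\ell$ such rounds can leave the offset nonzero. By induction over these rounds, $|k|\geq h-\ell-a\ell=h-\Lambda$. This proves \eqref{eq-inv}.

\emph{Step 4: The $\omega$-regular properties.} No rewind erases the first position of a stay, and each stay has finitely many rewinds. Hence the shadows converge to an infinite play $\pi$ consistent with $\sigma$.

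Rewinding preserves $q$ and $V$. So the trajectory and the shadow always have the same automaton state, and they visit the same set of automaton states during each stay. Outside the stays, and after the last rewind of an infinite stay, they proceed in step. Thus the trajectory and $\pi$ visit the same automaton states infinitely often. They agree on all $\omega$-regular properties in $\Phi$.

\emph{Step 5: The asymptotic properties.} If level $-\infty$ is reached, all asymptotic properties hold for both $\pi$ and the trajectory. Assume that it is not, so that $\mu_{r_t}\leq\|e_t\|<\mu_{r_t+1}$. Overflows and rounds of positive weight end at the levels $\pm K$. These lie outside all zones, so such rounds are never erased. Each zone lies either below $-K_1$ or in $[-K_1,K]$. Hence $\pi$ is deep if and only if the current shadow level is eventually always below $-K_1$.

Let the winner be the controller. A positive offset increases only at overflows, so $\widehat{\Bnd}$ implies $\Bnd$. If $\pi$ is deep, the shadow is eventually always beyond the negative gate. From then on $j=j'$, there are no rewinds, and each round decreases $o$ by at least its weight. Therefore $\widehat{\Conv}$ implies $\Conv$, and $\widehat{\Rate}_\gamma$ implies $\Rate_\gamma$. The play $\pi$ satisfies $\hat\Phi$, and $\Phi$ is a positive combination. Hence the trajectory satisfies $\Phi$.

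Let the winner be the environment. We prove the three converse implications. Suppose that $e_t\to0$. By \eqref{eq-inv} and the position of the negative gate, $k\geq-K_1$ implies $r\geq-K_1$. So $\pi$ is deep.

The excess $-K-k-j$ is never above $a$, since otherwise the larger jump $-K-k-a$ would produce the same edge. Thus the negative part of the offset grows by at most the weight in each round. If the $\tau$-th position of $\pi$ is created at time $t$, then $t\geq\tau$ and
\[
-r_t\leq K+|o_0|+\textstyle\sum_{i<\tau}v_i,
\]
where $o_0$ is the initial offset and $v_i$ are the weights of $\pi$. Hence $\Conv$ implies $\widehat{\Conv}$, and $\Rate_\gamma$ implies $\widehat{\Rate}_\gamma$.

Now suppose that $\pi$ has infinitely many overflows. If the shadow is eventually always above $K_1$, then from that time on $o$ never decreases, and it increases at each overflow. So $r_t\to\infty$. Otherwise, infinitely many stays in the lifting zone are entered from below and left upward. Upward jumps are at most $a$, so the counting in Step 3 applies. Such a stay retains two positions with equal signature and increasing level, and the later one caused no rewind. If this is the $i$-th stay, then $r\geq o\geq i$ at that time. In both cases the trajectory is unbounded. Hence $\Bnd$ implies $\widehat{\Bnd}$.

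The play $\pi$ violates $\hat\Phi$, so the trajectory violates $\Phi$. Its initial state was chosen in $C_{s,r}$ before any move of the controller. That state is therefore not in $\Win_{\delta+\varepsilon}(\Phi)$.
\end{proof}

Replaying cycles is a classical device for mean-payoff games \cite{EM}, and saturated counters appear in energy games \cite{Bouyer}. Here, replaying alone removes the offset only up to a remainder smaller than the level change of a cycle. Rule (c) cancels this remainder, so $G$ need not track the level modulo any period.

\begin{theorem}\label{thm-alg}
For the systems of Definition \ref{def-sys}, there are algorithms for the following tasks. For fixed $\Sigma$ and $\Phi$, they run in time polynomial in $1/\varepsilon$ and the bit lengths of $\delta$ and $\varepsilon$.
\begin{itemize}
\item[(i)] Given a specification $\Phi$ without $\Rate_\gamma$, report correctly either that $\Phi$ is realizable for $\Sigma_\delta$, or that it is not realizable for $\Sigma_{\delta+\varepsilon}$. In the first case, a controller with finite memory exists. If $\Conv$ is a conjunct of $\Phi$, this controller enforces $\Rate_\gamma$ for some $\gamma>0$.
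\item[(ii)] Given an $\omega$-regular $\Phi$, let $\gamma^*(\delta)$ be the supremum of the $\gamma>0$ for which $\Phi\wedge\Rate_\gamma$ is realizable for $\Sigma_\delta$, or $0$ if there is none. Compute a rational number $\nu$ with $\gamma^*(\delta+\varepsilon)\leq\nu\ln\Omega\leq\gamma^*(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem-tame} and \eqref{eq-size}, the graph of $G$, including its intermediate vertices, is built in polynomial time.

(i) The condition $\hat\Phi$ is a fixed $\omega$-regular property of the output and three flags: overflow, positive weight, and level below $-K_1$. Solve $G$, and report realizability if the controller wins from every state. The report is correct by Theorem \ref{thm-main}.

Take $\sigma$ with finite memory. The transferred controller stores the current shadow position, its signature and the memory state of $\sigma$. It also stores, in order, the same data for the first occurrence of each pair of signature and level in the current stay. It obtains the offset from the measured state, so its memory is finite.

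If $\Conv$ is a conjunct, no reachable cycle in the product of $G$ with $\sigma$ has weight zero. So the average weight has a positive lower bound, and Step 5 gives the rate.

(ii) Consider the mean-payoff game on $G$ in which the controller must satisfy $\Phi$ and keep the play deep. Let $\nu$ be the maximum of $0$ and the least value of a state, measured per round. It is computable as recalled in Section \ref{sec-games}, and $\nu\leq a$.

If $0<\gamma<\nu\ln\Omega$, the controller enforces $\Phi\wedge\widehat{\Rate}_\gamma$ from all states. If $\nu\ln\Omega<\gamma\leq a\ln\Omega$, it fails from some state, because plays that reach $-\infty$ are deep and have average weight $a$. If $\gamma>a\ln\Omega$, it fails from every finite level, since the environment can always replace the jump $-\infty$ by $-a$. Theorem \ref{thm-main} gives both inequalities.
\end{proof}

By bisection, part (i) computes the supremum of the tolerable $\delta\in[0,1]$ to any accuracy. Compared with a uniform grid on a compact set, which has order $\varepsilon^{-(m+n)}$ cells, \eqref{eq-size} roughly squares the number of states. The controller may use the exact state to choose its input within a region. This is why no continuity is needed.

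\begin{remark}
Theorem \ref{thm-main} uses semialgebraicity only through the existence of $K_0$. It therefore also holds for arbitrary maps satisfying \eqref{eq-growth} if $f$, $H$ and $g/\mu$, evaluated at $(z,\mu\theta)$, are independent of $\mu$ for all small $\mu$ and for all large $\mu$. If $f$ and $g/\mu$ only converge uniformly, they can first be replaced by their limits at small and large scales. This costs an arbitrarily small additional margin.
\hfill$\square$
\end{remark}

\section{Illustrative Examples}

The first example shows that the number of levels must depend on the specification. Let $m=0$, $n=1$, $g=e/2$ and $\delta+\varepsilon\leq1/4$. Let the output tell whether $|e|\leq1$, and let $\Phi$ require $|e_T|\leq1$ at a given time $T$. Then
\[
\Win_\delta(\Phi)=\{e:|e|\leq(1/2+\delta)^{-T}\}.
\]
A state $(s,K)$ represents arbitrarily large errors, so it must be losing. The second conclusion of Theorem \ref{thm-main} then forces $\mu_{K+1}>(4/3)^T$. Hence $K$ has to grow at least in proportion to $T/\varepsilon$, while $|Q|=O(T)$.

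The second example shows that the perturbation has to be proportional to the error. It is a variant of the usual simulation of counter machines by piecewise linear systems; compare \cite{Blondel,Asarin}.

\begin{theorem}\label{thm-undec}
There is a system as in Definition \ref{def-sys}, with $m=0$, $n=3$ and seven linear modes, with the following property. Let $\chi:[0,\infty)\to[0,1]$ tend to zero at $0$ or at $\infty$, and replace the bound $\delta\|e\|$ in \eqref{eq-sys} by $\delta\chi(\|e\|)\|e\|$. Then no algorithm, given an $\omega$-regular $\Phi$, always reports correctly either that $\Phi$ is realizable for $\delta=0$ or that it is not realizable for $\delta=1/20$.
\end{theorem}

\begin{proof}
Write $e=(e^0,e^1,e^2)$. Two \emph{reset} modes map $e$ to $\lambda(e^0,e^0,e^0)$, with $\lambda\in\{1/2,2\}$. Four modes halve or double $e^1$ or $e^2$, and the last mode is the identity. The output consists of the mode, a bit for $e=(1,1,1)$, and the test bits $e^i>3e^0/4$ for $i=1,2$. A counter value $c_i$ is encoded by $e^i=2^{-c_i}e^0$ with $e^0>0$. Halving then increments the counter, doubling decrements it, and the test bit tells whether it is zero.

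Given a two-counter machine, let $\Phi$ accept all trajectories that do not start at $(1,1,1)$. Any other trajectory is accepted if it starts with one or more resets and then follows the program, branching on the test bits, up to the halting instruction. This property is $\omega$-regular. If the machine does not halt from zero counters, then $\Phi$ is not realizable for $\delta=0$.

Suppose that it halts in $T$ steps, and let $\delta=1/20$. A reset from a state with $0<\|e\|\leq2e^0$ puts every coordinate within $e^0/10$ of $\lambda e^0$. This preserves the inequality $0<\|e\|\leq2e^0$. So repeated resets drive $\|e\|$ to $0$ or to $\infty$, whichever makes $\chi$ vanish.

Now apply one more reset, followed by the $T$ modes of the halting run. During these steps, $\|e\|$ changes by a factor bounded in terms of $T$. After sufficiently many initial resets, all perturbations in these steps are therefore arbitrarily small relative to $e^0$. The test bits then agree with those of the unperturbed run, and $\Phi$ is realizable.

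An algorithm as in the statement would thus decide the halting problem for two-counter machines, which is impossible \cite{Minsky}.
\end{proof}

\section{Conclusion}

For semialgebraic systems with linear error growth and relative perturbations, a saturated zoom quantizer was shown to give a finite abstraction that is sound and robustly complete. It covers $\omega$-regular properties combined positively with boundedness, convergence and decay rates, and its size is polynomial in the inverse margin. For perturbations of smaller order, the problem was shown to be undecidable. The results concern a single quantization parameter. Several independent parameters lead to games with several counters, and whether a margin makes these decidable is left open.

\end{document}
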